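# The traveling salesman problem on many cities has an irredundant direct type algorithm, but no irredundant "direct type" algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The clique number of a polytope graph gives a lower bound on complexity in two classes of linear separating algorithms introduced by V. A. Bondarenko: direct type and "direct type". A. N. Maksimenko showed that branch and bound for the traveling salesman problem lies in neither class. We ask whether any algorithm for this problem lies in them. We consider irredundant algorithms, which make no idle comparisons, that is, comparisons whose outcome follows from earlier ones. For $n\ge3388$ cities the second class contains no such algorithm. In fact, every "direct type" algorithm makes $2^{\Omega(\sqrt n)}$ idle comparisons on some input. For $n\ge8$, the first class does not contain the Bellman–Held–Karp algorithm with its idle comparisons removed. Nevertheless, every 0/1 problem of dimension $d$ with $N$ solutions has an irredundant direct type algorithm making at most $2d(N-1)$ comparisons.

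## 1. Introduction

In 1983 Bondarenko [1] introduced direct type algorithms in order to obtain a superpolynomial lower bound for the traveling salesman problem. The theory has two definitions, distinguished by quotation marks (see [2, 3]). Under either one, the decision tree of an algorithm for a problem $X$ has height at least $\omega(X)-1$, where $\omega(X)$ is the clique number of the polytope graph.

Two classical algorithms for the traveling salesman problem have been listed as direct type: branch and bound, and the dynamic programming of Bellman, Held and Karp (see [4, Section 2.1]). Maksimenko showed that the Kuhn–Munkres algorithm for the assignment problem is not of direct type [5], and then that branch and bound fails both definitions [3]. This suggests a question about the lower bound itself: *does the traveling salesman problem have any algorithm to which it applies?*

As in [3, Section 4], we count a solution as a label below a node only if it can actually be returned there. Thus unreachable branches are deleted, together with the comparisons that thereby lose an outcome. We call the resulting trees *irredundant*. Without this convention, one extra comparison would give any algorithm the direct type (Section 3). With it, even exhaustive search is not obviously in either class, because several comparisons together can discard a solution that none of them involves.

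We prove three results.

1. For $n\ge8$, the irredundant tree of the Bellman–Held–Karp algorithm is not of direct type (Theorem 1).
2. For $n\ge3388$, no irredundant tree for the traveling salesman problem is of "direct type", whatever its height and its coefficients. If idle comparisons are allowed, some input must undergo $2^{\Omega(\sqrt n)}$ of them (Theorem 3). More generally, a problem has no irredundant "direct type" tree if its polytope has a $d$-dimensional face whose $N$ vertices are pairwise adjacent, where $N>1+2d\log_2N$ (Theorem 2). Large faces of this kind are a standard source of clique bounds.
3. Every 0/1 problem, including the traveling salesman problem, has an irredundant direct type tree. Its height is at most $2d(N-1)$, where $d$ is the dimension and $N$ is the number of solutions (Theorem 4). So for 0/1 polytopes with a complete graph, the clique bound is attained up to a factor $2d$.

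Section 2 recalls the dynamic programming algorithm, and Section 3 gives the definitions. Sections 4, 5 and 6 prove the three results in this order.

## 2. Dynamic programming for the traveling salesman problem

A *tour* is a Hamiltonian circuit of the complete digraph on $[n]=\{1,\dots,n\}$. We identify it with its characteristic vector. The input $C=(c_{ij})$ lists the arc lengths, and a shortest tour is required.

The algorithm of [6, 7] computes, for $j\in S\subseteq\{2,\dots,n\}$,
$$
f(\{j\},j)=c_{1j},\qquad f(S,j)=\min_{i\in S\setminus\{j\}}\bigl(f(S\setminus\{j\},i)+c_{ij}\bigr),
$$
and then closes the tour. The pairs $(S,j)$ are processed in any fixed order in which $|S|$ does not decrease. Ties between predecessors $i$ are resolved by a fixed ranking of the cities.

We need only the first stage at which comparisons occur, namely $|S|=3$. For $S=\{a,b,j\}$ the algorithm examines the sign of
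$$
D(a,b;j)=(c_{1a}+c_{ab}+c_{bj})-(c_{1b}+c_{ba}+c_{aj}).
$$

## 3. Direct type algorithms

Definitions 1–3 are Bondarenko's and are equivalent to the versions given in [3], with zero comparison vectors disallowed.

A *problem* is a finite set $X\subset\mathbb Z^m$ all of whose elements, the *solutions*, are vertices of $\operatorname{conv}X$. Its dimension is that of $\operatorname{conv}X$. Given an input $C\in\mathbb R^m$, one must minimize $\langle x,C\rangle$ over $X$. The inputs for which $x$ is optimal form a full-dimensional cone $K(x)$. Two solutions are *adjacent* if they are the only optimal solutions for some input. A *clique* is a set of pairwise adjacent solutions. Restricting to integer inputs would change nothing below, since all cones involved are rational.

**Definition 1.** A *linear separating tree* for $X$ is a finite rooted binary tree labelled as follows. Each internal node carries a nonzero vector $B\in\mathbb Z^m$, and its two outgoing arcs carry the *outcomes* $B$ and $-B$. Each leaf carries a solution. If the path to a leaf $x$ has outcomes $b_1,\dots,b_k$, then the inequalities $\langle b_i,C\rangle\ge0$, $i\in[k]$, imply $C\in K(x)$.

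An input $C$ follows the outcome $b$ with $\langle b,C\rangle>0$. Each node sends ties along one prescribed arc.

Let $X_B^+$ and $X_B^-$ be the sets of leaf labels below the two outcomes of a node $B$. The positive outcome *discards* the set $R_B^+=X_B^-\setminus X_B^+$, and the negative outcome discards $R_B^-=X_B^+\setminus X_B^-$.

**Definition 2.** A tree is of *direct type* if
$$
\min\{|R_B^+\cap Y|,\ |R_B^-\cap Y|\}\le1
$$
for every internal node $B$ and every clique $Y$.

We say that an outcome $b$ *excludes* a solution $y$ if no $C\in K(y)$ satisfies $\langle b,C\rangle>0$. By Farkas' lemma, this is equivalent to
$$
b\in\operatorname{cone}\{y-z: z\in X\}.\tag{1}
$$
Unlike discarding, excluding does not depend on earlier comparisons.

**Definition 3.** A tree is of *"direct type"* if every path $b_1,\dots,b_k$ from the root to a leaf $x$ has two properties:

- $(*)$ every solution adjacent to $x$ is excluded by some $b_i$;
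- $(**)$ if $b_i$ excludes a solution adjacent to $x$, and $K(x)\cap\{C:\langle b_i,C\rangle\le0\}$ is full-dimensional, then $x$ also labels a leaf below the opposite outcome of that node.

**Definition 4.** A comparison is *idle* if some inputs reach it and all of them leave it by the same arc. A tree is *irredundant* if it has no idle comparisons or, equivalently, if every leaf is reached by some input.

Deleting the unreachable branches and the idle comparisons of an algorithm gives its *irredundant tree*. This tree returns the same solution as the algorithm on every input.

To see why the deletion matters, take any tree, and repeat the root comparison at each leaf. Keep the old label at the outcome that actually occurs. At the impossible outcome, attach the full tree of exhaustive search, in which each outcome formally discards one solution. Both outcomes of every old node now have all of $X$ below them. Definition 2 therefore holds, although each run has become only one comparison longer.

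## 4. Dynamic programming is not direct

As in [3, Section 4], we exhibit a comparison that splits a clique of four tours into two pairs.

**Theorem 1.** *For $n\ge8$, the irredundant tree of the algorithm of Section 2 is not of direct type.*

*Proof.* Rename the cities $2,\dots,n$ so that the last comparison of the stage $|S|=3$ is $D(2,3;7)$. Let $P$ be the path $8\to9\to\dots\to n\to1$. Consider the tours with cyclic orders
$$
\begin{aligned}
x_1&=(5,2,6,4,3,7,P),& x_2&=(5,2,6,P,4,3,7),\\
y_1&=(5,2,7,4,3,P,6),& y_2&=(5,2,7,6,4,3,P).
\end{aligned}
$$
All four contain $5\to2$, $4\to3$ and $P$. The tours containing these three paths form a face that is a copy of the polytope for five cities. The graph of that polytope is complete [8], so our four tours form a clique.

For each of these tours $t$ we construct an input $C_t$. Give length 4 to the arcs $(5,2)$ and $(4,3)$, length 0 to the other arcs of $t$, and length 3 to all remaining arcs. Then $t$ has length 8. Any other tour has at least three arcs outside $t$, and hence length at least 9 (compare [3, Lemma 1]). Next, lengthen some arcs outside $t$:

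- for $t=x_1,x_2$, put $c_{38}=8$ and $c_{32}=7$;
- for $t=y_1,y_2$, put $c_{26}=8$ and $c_{23}=7$;
- in all cases, increase $c_{45}$ or $c_{54}$ if necessary so that $c_{14}+c_{45}=c_{15}+c_{54}$.

The tour $t$ remains the unique optimum. All four inputs satisfy
$$
D(2,3;8)=D(4,5;2)=1,\qquad D(2,3;6)=D(4,5;3)=-1.\tag{2}
$$
Moreover, $D(2,3;7)=-7$ for $x_1,x_2$, and $D(2,3;7)=7$ for $y_1,y_2$.

We now make the four inputs agree on all other comparisons of the stage. Let $A_0$ consist of the arcs of the four tours and the arcs occurring in the five comparisons just mentioned. Among the cities $2,\dots,n$, only the pairs $\{2,3\}$ and $\{4,5\}$ are joined in $A_0$ in both directions. Their sets of common out-neighbors are $\{6,7,8\}$ and $\{2,3\}$, respectively. Hence every other comparison of the stage involves an arc outside $A_0$.

Let $r$ be zero on $A_0$ and equal to distinct powers of two on the other arcs. Each of these other comparisons has a nonzero value at $r$. For large $M$, the four inputs $C_t+Mr$ therefore reach the same node $B$, at which $D(2,3;7)$ is examined. Their unique optima are unchanged. So $B$ is not idle, $x_1,x_2\in X_B^-$, and $y_1,y_2\in X_B^+$.

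Now let $C$ be any input reaching $B$. By (2), the comparisons $D(4,5;2)$ and $D(4,5;3)$ have had opposite outcomes. They resolve ties in the same way, so $D(4,5;2)>D(4,5;3)$, that is,
$$
c_{52}+c_{43}>c_{53}+c_{42}.\tag{3}
$$

If $C$ takes the positive outcome at $B$, then $D(2,3;7)\ge D(2,3;6)$, or $c_{26}+c_{37}\ge c_{36}+c_{27}$. Together with (3), this shows that interchanging the cities 2 and 3 shortens both $x_1$ and $x_2$.

If $C$ takes the negative outcome, then $D(2,3;8)\ge D(2,3;7)$, or $c_{27}+c_{38}\ge c_{37}+c_{28}$. The same interchange then shortens both $y_1$ and $y_2$.

Thus $x_1,x_2\in R_B^+$ and $y_1,y_2\in R_B^-$. ∎

## 5. For large $n$, no irredundant algorithm is "direct"

We use only condition $(*)$, and we do not assume that the tree is irredundant. The first lemma is the observation behind Bondarenko's clique bound.

**Lemma 1.** *Suppose that each outcome of a comparison $B$ excludes a member of a clique $Y$. Then each outcome excludes exactly one member, and $B$ is parallel to the difference of these two members.*

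*Proof.* Let $B$ exclude $y\in Y$ and let $-B$ exclude $z\in Y$. Then $B$ is orthogonal to $K(y)\cap K(z)$. Since $K(y)$ is full-dimensional, $y\ne z$. By adjacency, $K(y)\cap K(z)$ spans the hyperplane $(y-z)^\perp$, so $B$ is parallel to $y-z$. If either outcome excluded a second member of $Y$, the polytope would have three collinear vertices. ∎

An adversary can thus demand a separate comparison for each member of a clique but one. On the other hand, linear functions can order a set of points in relatively few ways, so most of these comparisons can be made predictable. The scarcity of such orderings is familiar from the construction of shallow decision trees [9, 10]. Here we use it as an obstruction.

For a set $Y$ of at least two solutions, let $\mu(Y)$ be the largest number of cones $\operatorname{cone}\{y-z:z\in Y\}$, $y\in Y$, that have a nonzero vector in common.

**Theorem 2.** *Let $Y$ be the vertex set of a $d$-dimensional face of $\operatorname{conv}X$, possibly the whole polytope. Suppose that $Y$ is a clique of size $N\ge2$. Then every linear separating tree for $X$ satisfying $(*)$ makes, on some input, at least*
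$$
\frac{N-1-2d\log_2N}{\mu(Y)}
$$
*idle comparisons. In particular, if $N>1+2d\log_2N$, then $X$ has no irredundant "direct type" tree.*

*Proof.* The *ordering* induced by an input $C$ is the list of signs $+,0,-$ of the numbers $\langle y-z,C\rangle$, $y,z\in Y$. Let $F(M,d)$ be the maximum number of sign patterns of $M$ linear forms on $\mathbb R^d$. Adding the forms one at a time gives
$$
F(M,d)\le F(M-1,d)+2F(M-1,d-1),\qquad F(0,d)=F(M,0)=1.
$$
Hence $F(M,d)\le(2M+1)^d$. With $M=\binom N2$, this shows that there are at most $N^{2d}$ orderings.

Fix an input $r$ whose set of optimal solutions is exactly $Y$. We descend from the root, preserving two properties: some input reaches the current node, and $\langle b,r\rangle\ge0$ for every outcome $b$ chosen so far. At a node $B$, apply the first suitable rule.

1. *If $\langle B,r\rangle\ne0$, take the outcome $b$ with $\langle b,r\rangle>0$.* If $C$ reaches $B$, then for small $\varepsilon>0$ the input $r+\varepsilon C$ reaches $B$ and takes this outcome. No member of $Y$ is excluded, because $r\in K(y)$ for all $y\in Y$.

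2. *If $B$ is idle, take its only possible outcome $b$.* Suppose that $b$ excludes $y\in Y$, and write $b=\sum_z\lambda_z(y-z)$ with $\lambda_z\ge0$, as in (1). Since $\langle b,r\rangle=0$, we have $\lambda_z=0$ for $z\notin Y$. So $b$ excludes at most $\mu(Y)$ members of $Y$.

3. *If some outcome excludes no member of $Y$, take it.* It is reachable because $B$ is not idle.

4. *Otherwise, take an outcome whose inputs induce the smaller number of orderings.* Both outcomes are reachable. By Lemma 1, exactly one member of $Y$ is excluded, and $B$ is parallel to a difference of two members of $Y$. Thus the ordering of an input determines its outcome at $B$. The number of orderings induced by inputs at the current node therefore drops by a factor of at least two.

This number never increases and is at least one at the end. Hence rule 4 is used at most $2d\log_2N$ times.

We finish at a leaf reached by some input. By Definition 1, its label $x$ is optimal for $r$, so $x\in Y$. By $(*)$, each of the other $N-1$ members of $Y$ has been excluded along the path. Only rules 2 and 4 exclude members of $Y$, and the bound follows. ∎

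We apply Theorem 2 to the Boolean quadratic problem
$$
\mathrm{BQP}_k=\{(\xi_i\xi_j)_{1\le i\le j\le k}:\ \xi\in\{0,1\}^k\},
$$
which has dimension $k(k+1)/2$. Its polytope is known to have a complete graph and to occur as a face of traveling salesman polytopes [11, 12]. To have explicit numbers for the asymmetric problem, we give a construction based on the two-way paths of the textbook reduction to Hamiltonicity [13].

**Lemma 2.** *Let $k\ge2$ and $n\ge28k^2$. The polytope of the problem on $n$ cities has a face whose vertex set $Y$ is affinely equivalent to $\mathrm{BQP}_k$. This set is a clique, and $\mu(Y)=1$.*

*Proof.* Let $U$ consist of the elements of $[k]$ and the triples $(i,j,\alpha)$, where $i\ne j$ belong to $[k]$ and $\alpha\in\{0,1\}$. Consider the subsets
$$
S_i^\alpha=\{i\}\cup\{(i,j,1-\alpha):j\ne i\},\qquad
S_{ij}^{\alpha\beta}=S_{ji}^{\beta\alpha}=\{(i,j,\alpha),(j,i,\beta)\}.
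$$
A partition of $U$ into such sets must contain exactly one set $S_i^{\xi_i}$ for each $i$. Its remaining sets must then be the sets $S_{ij}^{\xi_i\xi_j}$. So the partitions correspond bijectively to the vectors $\xi\in\{0,1\}^k$.

Arrange the sets in a cyclic order, and denote the successor of $S$ by $S'$. Take the elements of $U$ as cities. For each set $S=\{e_1,\dots,e_s\}$, add cities $h_S$ and $p_t,w_t,q_t$ for $0\le t\le s$. Allow only the arcs
$$
\begin{gathered}
p_t\rightleftarrows w_t\rightleftarrows q_t\quad(0\le t\le s),\\
q_{t-1}\to e_t\to p_t,\qquad p_t\to q_{t-1}\quad(1\le t\le s),\\
h_S\to p_0,\qquad q_s\to h_{S'},\qquad h_S\to q_s,\qquad p_0\to h_{S'}.
\end{gathered}
$$
This uses $28k^2-13k$ cities. To obtain exactly $n$, replace one city $h_S$ by a directed path. The tours using only allowed arcs are the vertices of a face.

Such a tour passes each triple either forward, as $p_t\to w_t\to q_t$, or backward. For $1\le t\le s$, triple $t$ is passed backward exactly when the arc $p_t\to q_{t-1}$ is used. The same holds for triple $t-1$. Hence all triples of $S$ have the same direction, and this direction determines the path from $h_S$ to $h_{S'}$. The forward path visits all elements of $S$, and the backward path visits none.

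It follows that the tours correspond to the partitions of $U$, the parts being the sets passed forward. Write $x(\xi)$ for the tour corresponding to $\xi$. Its coordinates are polynomials of degree at most two in $\xi$, and they include all $\xi_i$ and $\xi_i\xi_j$. This proves the affine equivalence.

Let $\xi\ne\eta$. Any third vector $\zeta$ differs from both of them on some pair of positions, so $x(\zeta)$ has an arc outside $x(\xi)\cup x(\eta)$. Giving length 0 to the arcs of this union and length 1 to all other arcs shows that $x(\xi)$ and $x(\eta)$ are adjacent.

Finally, suppose that $\xi_i\ne\eta_i$ and
$$
b=\sum_\zeta\lambda_\zeta\bigl(x(\xi)-x(\zeta)\bigr)=\sum_\zeta\lambda'_\zeta\bigl(x(\eta)-x(\zeta)\bigr),\qquad \lambda,\lambda'\ge0.
$$
For $j\ne i$, consider an arc of the forward path of $S_{ij}^{\xi_i\xi_j}$. On this arc the first sum is nonnegative and the second is nonpositive, so both vanish. Hence every $\zeta$ with $\lambda_\zeta>0$ agrees with $\xi$ in positions $i$ and $j$. Since $j$ is arbitrary, $\zeta=\xi$, and so $b=0$. Thus $\mu(Y)=1$. ∎

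**Theorem 3.** *Let $k\ge2$ and $n\ge28k^2$. Every "direct type" tree for the traveling salesman problem on $n$ cities makes, on some input, at least $2^k-1-k^2(k+1)$ idle comparisons. For $n\ge3388$ the problem has no irredundant "direct type" tree.*

*Proof.* Apply Theorem 2 to the face of Lemma 2, with $N=2^k$ and $d=k(k+1)/2$. For $k=11$ the bound equals $595$, and $28\cdot11^2=3388$. ∎

Taking $k=\lfloor\sqrt{n/28}\rfloor$ gives the bound $2^{\Omega(\sqrt n)}$. We have not tried to minimize the threshold 3388.

Theorem 2 likewise rules out irredundant "direct type" trees for every problem with a face equivalent to $\mathrm{BQP}_{11}$. By [12], such faces occur among the polytopes of the maximum cut, stable set, set covering, knapsack and three-index assignment problems.

## 6. Every 0/1 problem has an irredundant direct algorithm

Definition 2 allows one outcome of a comparison to discard many solutions, provided the other discards at most one. We build a tree entirely from comparisons of this kind.

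**Theorem 4.** *Let $X\subseteq\{0,1\}^m$ have $N$ elements and dimension $d$. Then $X$ has an irredundant linear separating tree of height at most $2d(N-1)$ in which*
$$
\min\{|R_B^+|,\ |R_B^-|\}\le1\tag{4}
$$
*at every internal node. In particular, this tree is of direct type.*

The idea is to move a hyperplane until it cuts off exactly one cone $K(x)$ from the current region. The main point is to prevent two cones from being cut off at the same moment. This is where we use the 0/1 hypothesis.

For now, suppose that $X\subseteq\{0,1\}^d$ has dimension $d\ge1$. For an open cone $Q$, put
$$
X(Q)=\{x\in X:K(x)\cap Q\ne\varnothing\}.
$$
Call a list $b_1,\dots,b_k$ *generic* if the following holds for every subspace $L$ spanned by differences of solutions, including $L=\{0\}$: any $d-\dim L$ or fewer members of the list are linearly independent modulo $L$. Changing signs preserves this property. A generic list can be extended by any vector outside finitely many proper subspaces.

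For $C\ne0$, let $L(C)$ be the span of the differences of the solutions optimal for $C$, and let $I(C)=\{i:\langle b_i,C\rangle=0\}$. For a generic list,
$$
|I(C)|+\dim L(C)\le d-1,\quad\text{and the }b_i,\ i\in I(C),\text{ are independent modulo }L(C).\tag{5}
$$
Indeed, if the inequality failed, these vectors together with $L(C)$ would span $\mathbb R^d$, although all of them are orthogonal to $C$. Independence then follows from genericity.

**Lemma 3.** *Let $b_1,\dots,b_k$ be generic, and let $Q=\{C:\langle b_i,C\rangle>0,\ i\in[k]\}$ be nonempty. Suppose that $\langle g,C\rangle>0$ on $\overline Q\setminus\{0\}$. For $x\in X(Q)$, define the polytope*
$$
Z_x=\{C\in\overline Q\cap K(x):\langle g,C\rangle=1\}.
$$

*(a) For every nonzero $C\in\overline Q$, some input in $Q$ has the same optimal solutions as $C$.*

*(b) For every $a$ outside finitely many proper subspaces, the numbers $m_x=\max_{C\in Z_x}\langle a,C\rangle$, $x\in X(Q)$, are pairwise distinct.*

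*Proof.* (a) By (5), there is a vector $E$ orthogonal to $L(C)$ with $\langle b_i,E\rangle=1$ for all $i\in I(C)$. Take $C+\varepsilon E$ with small $\varepsilon>0$.

(b) We may assume that $a$ takes different values at any two different points that are vertices of the polytopes $Z_x$. Suppose that $m_x=m_y$ with $x\ne y$. Then both maxima are attained at a common vertex $C$. Linear programming duality and complementary slackness give
$$
m_xg-a=\sum_{i\in I(C)}\lambda_ib_i+u=\sum_{i\in I(C)}\lambda'_ib_i+u',
$$
where
$$
u\in L(C)\cap\operatorname{cone}(X-x),\qquad u'\in L(C)\cap\operatorname{cone}(X-y).
$$
By (5), $u=u'$.

Choose a coordinate $e$ in which $x$ and $y$ differ, say $x_e=0$ and $y_e=1$. Since all solutions are 0/1 vectors, $u_e\ge0$ and $u'_e\le0$. Hence $u$ belongs to $L'=\{v\in L(C):v_e=0\}$. This is a proper subspace of $L(C)$, because $x-y\in L(C)$.

Thus $a$ lies in the span of $g$, $L'$ and the $b_i$ with $i\in I(C)$. By (5), this span has dimension at most $d-1$. There are only finitely many choices of $C$ and $e$. ∎

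*Proof of Theorem 4.* We use induction on $N$ and prove two additional properties: all comparison vectors lie in the span of $X-X$, and at every node the strict inequalities along the path define a nonempty open cone $Q$.

The second property implies irredundancy. It also implies that the set of labels below a node is exactly $X(Q)$. Indeed, the open cone of a leaf $x$ lies in $K(x)$. Conversely, if $x\in X(Q)$, then $Q$ contains an input whose only optimum is $x$.

For $N=1$, take a single leaf. Let $N\ge2$. Choose $d$ coordinates such that the projection $\pi$ onto them is injective on the affine hull of $X$. Then $x=A\pi(x)+x_0$ for a rational matrix $A$ whose columns form a basis of the span of $X-X$. The map $C\mapsto A^{T}C$ is onto $\mathbb R^d$ and preserves optimal solutions. So a tree for $\pi(X)$ gives a tree for $X$ when each comparison $B$ is replaced by $AB$. We may therefore assume that $m=d$. We use rational comparison vectors, which can be scaled to integers.

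Each path of the tree passes through three stages. During the first two, its list of outcomes is kept generic.

**Stage 1: the first $d$ comparisons.** Choose the first vector to be generic and to have no zero coordinate. At the root, an outcome discards exactly the solutions that it excludes. If $b$ excludes $x$, then by (1) we have $b_e>0$ exactly when $x_e=1$. So each outcome discards at most one solution.

Suppose that the outcomes $b_1,\dots,b_k$ have been obtained, where $k<d$. For each $x\in X(Q)$, pick a point of $Q\cap K(x)$. Extend the generic list by a vector so close to $b_1$ that it is positive at all these points. Its positive outcome discards nothing, so (4) holds. Both outcomes give nonempty open cones, because the $k+1$ vectors are linearly independent.

After $d$ comparisons, put $g=b_1+\dots+b_d$. This vector is positive on $\overline Q\setminus\{0\}$, and it remains so as $Q$ shrinks.

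**Stage 2: while the polytopes $Z_x$, $x\in X(Q)$, have no common point.** Let $Z_{x_1},\dots,Z_{x_p}$ be a smallest subfamily with empty intersection. The polytopes lie in an affine space of dimension $d-1$, so Helly's theorem gives $2\le p\le d$. The polytope $W=Z_{x_2}\cap\dots\cap Z_{x_p}$ is nonempty and disjoint from $Z_{x_1}$. Hence the vectors $a$ satisfying
$$
\max_{C\in W}\langle a,C\rangle<\min_{C\in Z_{x_1}}\langle a,C\rangle
$$
form a nonempty open set. Choose a rational $a$ in this set that satisfies Lemma 3(b) and extends the generic list. Then $a-sg$ also extends the list for all but finitely many $s$.

Put
$$
s_0=\min\Bigl\{\max_{C\in W}\langle a,C\rangle,\ \min_{x\in X(Q)}m_x\Bigr\}.
$$
Since the numbers $m_x$ are distinct, we can choose a rational $s>s_0$ such that:

- $a-sg$ extends the generic list;
- $s<\min_{C\in Z_{x_1}}\langle a,C\rangle$;
- at most one $x\in X(Q)$ has $m_x\le s$.

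Make the comparison $B=a-sg$.

The negative outcome gives a nonempty open cone, because $\langle a,C\rangle=s_0<s$ at some point of $\overline Q$ with $\langle g,C\rangle=1$. This outcome discards $x_1$.

The positive outcome retains exactly the solutions with $m_x>s$, and $x_1$ is among them. So it also gives a nonempty open cone, and it discards at most one solution. Thus (4) holds.

If the positive outcome discards nothing, then $s_0=\max_{C\in W}\langle a,C\rangle$, and all of $W$ is cut off. The new polytopes $Z_{x_2},\dots,Z_{x_p}$ then have no common point, so Stage 2 continues with a smaller $p$. This can happen at most $d-2$ times in a row. Hence Stage 2 terminates, and it makes at most $d-1$ comparisons per discarded solution.

**Stage 3: passing to a face.** Now the polytopes $Z_x$, $x\in X(Q)$, have a common point $C\ne0$. By Lemma 3(a), some $C'\in Q$ has the same set $Y$ of optimal solutions as $C$. We have $X(Q)\subseteq Y$ by the choice of $C$, and $Y\subseteq X(Q)$ because $C'\in Q$. So $X(Q)=Y$. Moreover, $Y\ne X$, since $C\ne0$ and $X$ is full-dimensional.

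Attach the tree for $Y$ given by induction. Its comparison vectors lie in the span of $Y-Y$, so they are orthogonal to $C'$. Let $Q'$ be the open cone of any of its nodes, and let $Y(Q')$ be defined with respect to the problem $Y$. We claim that
$$
X(Q\cap Q')=Y(Q').
$$
The inclusion $\subseteq$ follows from $X(Q)=Y$. Conversely, suppose that $y$ is optimal in $Y$ for some $E\in Q'$. For small $\varepsilon>0$, the input $C'+\varepsilon E$ lies in $Q\cap Q'$, and $y$ is optimal for it in $X$.

Consequently, the attached tree solves $X$ on $\overline Q$, all its open cones remain nonempty, and its sets $R_B^\pm$ are unchanged.

Finally, since $N-|Y|\ge1$, the length of the whole path is at most
$$
d+(d-1)(N-|Y|)+2d(|Y|-1)\le2d(N-1).\qquad∎
$$

The construction bounds only the number of comparisons. We claim no bound on the size of their coefficients or on the time needed to find them, and we do not know whether irredundant direct type trees exist for all integer problems.

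The problem $\mathrm{BQP}_k$ shows how far apart the two definitions are. By the clique bound and Theorem 4, the least height of an irredundant direct type tree for it lies between $2^k-1$ and $k(k+1)(2^k-1)$. By Theorem 2, for $k\ge11$ it has no irredundant "direct type" tree of any height.
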